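# MONOTONE HOMOTOPY PATHS AND THE COST OF SOLVING $f(x)=0$

Claude

*Autonomous unpublished manuscript*

ABSTRACT

Garcia and Gould observed that, when $f$ is one-to-one, $\|f\|$ decreases along the path $f(x)=\lambda f(0)$ followed by their scalar labelling method. We study how many evaluations this monotonicity can save. Fix $n$ and $r$, and consider smooth diffeomorphisms of $R^n$ whose derivatives of orders $1,\dots,r$ are bounded by one and whose path stays in $[-1,1]^n$. For $n\ge3$, every randomized method needs on the order of $\varepsilon^{-(n-1)/r}$ evaluations in the worst case to reach $\|f(x)\|\le\varepsilon$, even if each evaluation supplies all derivatives exactly. Bisection attains this order without using injectivity. No bound on the inverse of $f$ is imposed in this result. For deterministic methods the same bound holds for all $n\ge2$, with condition numbers polynomial in $1/\varepsilon$. If a query reveals $f$ on a whole cube of radius $\varepsilon^{1/r}$, the randomized cost is $\varepsilon^{-n/(2r)}$ up to logarithmic factors.

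## 1. INTRODUCTION

We are concerned with the number of evaluations needed for the problem

$$\text{find } x\in R^n \text{ with } \|f(x)\|\le\varepsilon ,$$

where $f:R^n\to R^n$ is a diffeomorphism.

Garcia and Gould [6] gave a scalar labelling whose pivots follow the set

$$H=\{x \mid f(x)=\lambda f(0),\ 0\le\lambda\le1\}.$$

If $f$ is a diffeomorphism, then $H$ is an arc from the origin to the unique zero, and $\|f\|$ decreases along it. The same is true from every restart point. One may therefore hope that some labelling, triangulation or restart rule converts monotonicity into a better worst-case bound.

The cost without injectivity is known. For fixed points of Lipschitz maps in fixed dimension, Hirsch, Papadimitriou and Vavasis [8] proved a deterministic lower bound of order $\varepsilon^{-(n-2)}$. Chen and Deng [4] found the exact order $\varepsilon^{-(n-1)}$, and Chen and Teng [5] extended it to randomized methods. These results concern arbitrary maps. Paths carrying a potential are used in [10] to obtain lower bounds for continuous local search, and a different, coordinatewise, notion of monotonicity is treated in [9].

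There is a specific reason to expect diffeomorphisms to be easier. When progress along a path can be measured, one can sample at random and continue from the best sample. In this way Aldous's method [1] reduces local search on a grid of side $N$ from $N^{n-1}$ queries to $N^{n/2}$. The absence of such a measure is what Chen and Teng identify as the obstacle to doing the same for fixed points. Along $H$, the residual is such a measure.

In this paper we show that the saving nevertheless fails to occur. We work in fixed dimension, with bounded derivatives of orders $1,\dots,r$ and with $H$ in a fixed cube.

- For $n\ge3$ and no restriction on conditioning, randomized methods need order $\varepsilon^{-(n-1)/r}$ evaluations, even with exact Taylor series (Theorem 1).
- For $n\ge2$, bisection attains this order. Deterministic methods cannot do better even on polynomially conditioned maps (Theorem 2).
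- If a query reveals $f$ on a cube of radius $\varepsilon^{1/r}$, sampling does work. The randomized cost is then $\varepsilon^{-n/(2r)}$ up to logarithms (Theorem 3).

The last result explains the difficulty in proving the first. If a homeomorphism is piecewise linear on a known regular mesh of that size, a bounded number of values determines it on a cube, so sampling applies. A hard example must carry a measure of progress that cannot be read by evaluating at points. We construct one in which residuals are usefully comparable only on almost identical homotopy paths, and in which a method is unlikely to find two distant points on almost identical paths.

The idea of hiding a solution at the end of a tube is from [8]. Our deformation of the tube is a version of the finger move of geometric topology, and the combinatorial lower bound behind Theorem 1 is quoted from [5]. What is new is the realization by diffeomorphisms with bounded derivatives, together with the concealment of progress from exact evaluations.

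## 2. DESCRIPTION OF THE MAPS

Fix $n\ge2$ and $r\ge1$. We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. Let $[g]$ be the supremum of the absolute values of the partial derivatives of orders $1,\dots,r$ of the components of $g$. Positive constants $c,C$ depend only on $n$ and $r$, and $\varepsilon$ is always sufficiently small.

Let $\mathcal F$ be the class of $C^\infty$ diffeomorphisms $f:R^n\to R^n$ such that

1) $[f]\le1$;

2) $H\subset[-1,1]^n$;

3) no component of $J_f^{-1}(0)f(0)$ vanishes, where $J_f$ is the Jacobian.

Every $f\in\mathcal F$ satisfies the hypotheses of the convergence theorem of [6] and has a monotone path. The *condition number* of $f$ is $\operatorname{Lip}(f)\operatorname{Lip}(f^{-1})$.

A *point query* at $x$ returns the entire Taylor series of $f$ at $x$. A *cube query* returns the restriction of $f$ to $\{x' \mid \|x'-x\|\le\varepsilon^{1/r}\}$. A method chooses queries adaptively by measurable rules, and its cost is the maximum number of queries it makes. It must output a point with $\|f(x)\|\le\varepsilon$. A randomized method must do so with probability at least $2/3$ for each $f$.

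**Routes.** Let $N$ be large and let $V=\{2,\dots,N+1\}^n$. Fix a lattice path $v_0,\dots,v_{2n}$ with
$$v_0=0,\qquad v_n=(1,\dots,1),\qquad v_{2n}=(2,\dots,2),$$
and call it the *lead-in*. A *route* is a walk $v_0,\dots,v_\ell$ with unit steps which begins with the lead-in and afterwards stays in $V$. Each step has one of $3n$ colors, the lead-in has color 1, and no edge is used twice with the same color. Thus
$$\ell+2\le L:=4n^2N^n .$$
A route is *simple* if it repeats no vertex and uses only color 1. For $n=2$ we admit only simple routes.

The *record* at a vertex is the unordered list of visits to it. Each visit is described by the directions and colors of its incoming and outgoing steps, with a missing step noted. The record does not give the times of the visits. The *cell* of a vertex is the closed unit cube centered there.

Let $B$ be the closed Euclidean unit ball of $R^{n-1}$. The following routine lemma is proved in the appendix.

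**Lemma 1.** Each route has a smooth embedding $\Gamma:B\times[-\frac12,\ell+\frac12]\to R^n$ with $\Gamma(0,0)=0$ and the following properties. Its $j$th *piece* $\Gamma(B\times[j-\frac12,j+\frac12])$ lies in the cell of $v_j$. The map $(y,t)\mapsto\Gamma(y,j+t)-v_j$, $|t|\le\frac12$, is determined by the record at $v_j$ and the visit in question. It belongs to a finite list of maps depending only on $n$.

We call the image of $\Gamma$ the *tube* and use $(y,s)$ as coordinates in it. By the finiteness of the list, $[\Gamma]\le C$ and $\|J_\Gamma^{-1}\|\le C$. The part $s\le n+\frac32$ is the same for all routes.

**Three deformations.** Choose parameters
$$0<\eta\le\tfrac1{15},\qquad 0<\delta\le(\eta/L)^r .$$
In particular $\delta L\le\frac1{15}$.

The first map nearly collapses the region containing $V$. Fix a smooth nondecreasing function $\alpha$ with $\alpha(t)=t$ for $t\le\frac14$ which is constant for $t\ge\frac12$. Put
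$$A(z)=(\alpha(z_1),\dots,\alpha(z_n)),\qquad G_0(z)=A(z)+\delta z .$$
Then $G_0$ is a diffeomorphism and $\|G_0(z)\|\ge\min\{\|z\|,\frac14\}$. The map $A$ is constant on the part $s\ge n-\frac12$ of the tube.

The second map pulls the core of the tube back to its beginning. Fix a smooth nondecreasing $\chi$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Fix a smooth convex $\Theta$ with $\Theta(t)=\max\{t,0\}$ for $|t|\ge\frac1{20}$. Define

$$\varphi(t)=(n+1)\chi(8t-1)+L\,\chi\!\left(\frac{t-1/3}{\eta}\right),$$

$$T(y,s)=-\tfrac14+\varphi(|y|)+\varphi(s-\ell),$$

$$\sigma_0=s-\Theta(s-T),\qquad \sigma=(1-\delta)\sigma_0+\delta s .$$

The function $\sigma_0$ is a smoothed minimum:
$$\min\{s,T\}-\tfrac1{20}\le\sigma_0\le\min\{s,T\},\qquad \sigma_0\le\sigma\le s. \tag{1}$$
Let $\Phi$ be the map $(y,s)\mapsto(y,\sigma(y,s))$ in the tube and the identity outside.

The third map will carry random offsets. Fix a smooth $\zeta$ with values in $[0,1]$ which equals $1$ on $\{|y|\le\frac13,\ -\frac13\le s\le n+1\}$ and has compact support in $\{|y|<1,\ -\frac12<s<n+\frac54\}$. Fix a positive $c_1\le\frac1{100}$ with $c_1\sup|\partial_s\zeta|\le\frac12$. Given a smooth $\omega:R\to[0,c_1]$ with $[\omega]\le1$, let $\Psi$ be the map
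$$(y,s)\mapsto\bigl(y,\ s+\omega(y_1)\zeta(y,s)\bigr)$$
in the tube and the identity outside. Finally, put
$$G=G_0\circ\Psi\circ\Phi .$$

**Lemma 2.** $G$ is a smooth diffeomorphism and $[G]\le C$. If $\eta=\frac1{15}$ and $\omega=0$, then $\operatorname{Lip}(G^{-1})\le CL/\delta^2$.

*Proof:* Since $0\le\Theta'\le1$ and $\partial_sT\ge0$, we have $\partial_s\sigma\ge\delta$. Also $\sigma=s$ whenever $|y|\ge\frac13+\eta$, or $s\ge\ell+\frac25$, or $s\le-\frac3{10}$. Hence $\Phi$ is a diffeomorphism of $R^n$. So is $\Psi$, by the choice of $c_1$.

Outside the tube $G=G_0$. Inside, writing $\Phi$ and $\Psi$ in tube coordinates,
$$G\circ\Gamma=(A\circ\Gamma\circ\Psi)\circ\Phi+\delta\,(\Gamma\circ\Psi\circ\Phi).$$
Derivatives of $T$ of order $k\le r$ are at most $CL\eta^{-k}$. The chain rule gives $[\Gamma\circ\Psi\circ\Phi]\le C(L/\eta)^r$, so the second term has derivatives bounded by $C$.

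The map $A\circ\Gamma\circ\Psi$ has bounded derivatives and is constant for $s\ge n-\frac12$. It therefore suffices to bound the derivatives of $\sigma$ at points where $\sigma\le n$.

Case a. $T<n+\frac12$. Then $|y|<\frac14$ and $s-\ell<\frac14$. The terms containing $L$ vanish nearby, and the derivatives of $\sigma$ are at most $C$.

Case b. $T\ge n+\frac12$. By (1), $s\le n+\frac1{20}$. Thus $\sigma=s$ nearby.

For the last assertion, $|\nabla_y\sigma|\le CL$ and $\partial_s\sigma\ge\delta$ give $\|J_\Phi^{-1}\|\le CL/\delta$, while $\|J_{G_0}^{-1}\|\le1/\delta$. ∎

**Lemma 3.** There is a constant $c_0>0$ such that $\|G(w)\|<c_0$ only if $w$ lies in the last piece of the tube.

*Proof:* Choose $c_0\le\frac14$ so that every point of norm less than $c_0$ has tube coordinates with $|y|\le\frac18$ and $|s|\le\frac1{100}$. If $\|G(w)\|<c_0$, then $\Psi\Phi(w)$ is such a point. Hence $w=\Gamma(y,s)$ with $|y|\le\frac18$.

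Suppose $s\le\ell$. Then $T=-\frac14$, and by (1) the last coordinate of $\Psi\Phi(y,s)$ is at most
$$-\tfrac14+\delta L+\tfrac1{100}<-\tfrac1{100}.$$
This is a contradiction. ∎

We shall also need an explicit formula in the core. If $|y|<\frac13$ and $n+1\le s\le\ell$, then $\sigma_0=T=\varphi(|y|)-\frac14$ and $-\frac13<\sigma<n+1$. Consequently
$$\Psi\Phi(y,s)=\Bigl(y,\ (1-\delta)\bigl(\varphi(|y|)-\tfrac14\bigr)+\delta s+\omega(y_1)\Bigr). \tag{2}$$
This point lies in the part of the tube common to all routes. Progress along the route enters only through the term $\delta s$.

It remains to rescale. Let $P=\mathrm{id}+\xi$, where $\xi$ is smooth and both $\sup\|\xi\|$ and $[\xi]$ are at most $1/(10n)$. Then $P$ is a diffeomorphism, and $[G\circ P]\le C_1$ for a constant $C_1\ge1$. Let $N$ be the largest integer with $c_0C_1^{-1}(N+4)^{-r}>\varepsilon$, so that $N$ has order $\varepsilon^{-1/r}$. With $z^0=(-2,\dots,-2)$, define
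$$f(x)=C_1^{-1}(N+4)^{-r}\,G(P(z)),\qquad z=z^0+(N+4)x. \tag{3}$$

**Lemma 4.** The map (3) belongs to $\mathcal F$. If $\|f(x)\|\le\varepsilon$, then $P(z)$ lies in the cell of $v_\ell$.

*Proof:* Condition 1) follows from the scaling, and the last assertion follows from Lemma 3.

Near $z^0$ we have $G\circ P=(1+\delta)P$. The preimage under $G$ of the segment $[0,G(P(z^0))]$ thus lies in the union of the tube and the segment $[0,P(z^0)]$. Since $P$ moves points by at most $\frac1{10}$, condition 2) follows.

Finally, $J_f^{-1}(0)f(0)$ is a positive multiple of $J_P^{-1}(z^0)P(z^0)$. All components of this vector are negative, because $\|J_P^{-1}-I\|\le\frac19$. ∎

## 3. RANDOMIZED METHODS

The combinatorial part of the argument is the following consequence of a theorem of Chen and Teng. Their theorem and the deduction are given in the appendix.

**Lemma 5.** Let $n\ge3$. A randomized procedure which reads records, and which finds $v_\ell$ with probability at least $2/5$ for every route, must read at least $cN^{n-1}$ records in the worst case.

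We want to answer point queries from records alone. Two things stand in the way. In the layer $\frac13\le|y|\le\frac13+\eta$, the map $\Phi$ retraces the earlier part of the route. Also, two evaluations of (2) with the same $y_1$ disclose the difference of their values of $s$, whatever $\omega$ may be.

The next lemma makes both events unlikely. Nested random scales have been used in another setting to keep queries away from a small set; see Kornowski and Shamir [11].

Fix a smooth $\rho\ge0$ with compact support in $(-1,1)$ and $\sum_{k\in Z}\rho(t-k)=1$. For $z\in R^n$ write $\rho(z)=\prod_i\rho(z_i)$.

**Lemma 6.** Given $N$ and $q$, there are a number $\eta\in(0,\frac1{15}]$ and a random map $P$, admissible in (3), with the following property. Fix any route. Let a procedure choose $z^1,\dots,z^q$ adaptively, learning the Taylor series of $P$ at each point. Then, with probability at least $9/10$, the points $w^i=P(z^i)$ satisfy:

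i) none of them lies in the tube with $\frac13\le|y|\le\frac13+\eta$;

ii) any two of them which lie in the tube with $|s-s'|\ge1$ have $|y_1-y_1'|\ge2\eta$.

*Proof:* Put
$$P(z)=z+\sum_{\nu=1}^{q^2}a_\nu\sum_{k\in Z^n}U_{\nu,k}\,\rho(z/b_\nu-k),$$
where the $U_{\nu,k}$ are independent and uniform on $[0,1]^n$.

The scales are chosen recursively, starting from $b_1=1$. Given $b_\nu$, take $a_\nu>0$ so small that level $\nu$ contributes at most $1/(10nq^2)$ to $\sup\|\xi\|$ and to $[\xi]$. Next choose $\theta_\nu\in(0,b_\nu]$, as small as will be required below. Set $b_{\nu+1}=\theta_\nu/(4q)$. At the end take $\eta\le\frac1{15}$ smaller than every $\theta_\nu$.

At a query $z$, reveal all $U_{\nu,k}$ with $\|z/b_\nu-k\|<1$. These determine $P$ near $z$. Call a query *fresh at level $\nu$* if its distance from every earlier query is at least $2b_\nu$. None of its coefficients of level $\nu$ has then been revealed, and one of them has weight at least $2^{-n}$. Given the past, its image $w^i$ therefore has density at most $(2^n/a_\nu)^n$.

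Let $E_{i,\nu}$ be the set of points within distance $\theta_\nu$ of some $\Gamma(y,s)$ for which one of the following holds:

- $\frac13\le|y|\le\frac13+\theta_\nu$;
- $|y_1-y_1'|\le2\theta_\nu$ for some $\Gamma(y',s')$ within distance $\theta_\nu$ of one of $w^1,\dots,w^{i-1}$.

This set is determined by the past. There are finitely many routes for given $N$, so their embeddings are bi-Lipschitz with a common constant. Write $C_N$ for constants depending also on $N$. Then $E_{i,\nu}$ lies within distance $C_N\theta_\nu$ of the union of $\Gamma(\{|y|=\frac13\})$ and fewer than $q$ hypersurfaces $\Gamma(\{y_1=t\})$. Its volume is at most $C_Nq\theta_\nu$.

We require that
$$C_Nq\theta_\nu(2^n/a_\nu)^n\le\frac1{10q^3},$$
and that points of a tube within distance $2\theta_\nu$ of each other have $|s-s'|<1$. With probability at least $9/10$, there is then no pair $(i,\nu)$ for which query $i$ is fresh at level $\nu$ and $w^i\in E_{i,\nu}$. Assume this event.

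The queries have fewer than $q^2$ pairwise distances. Hence one of the $q^2$ disjoint intervals $[2b_{\nu+1},2b_\nu)$ contains none of them. At that level, each query is either fresh or within $2b_{\nu+1}$ of an earlier query. Tracing backwards, we find for each query $i$ a fresh representative $i^*$ with $\|z^i-z^{i^*}\|\le2qb_{\nu+1}$. Since $P$ is 2-Lipschitz, $\|w^i-w^{i^*}\|\le\theta_\nu$.

If query $i$ violated i), we would have $w^{i^*}\in E_{i^*,\nu}$. If two queries violated ii), their representatives would be distinct, and the later one, say $i^*$, would have $w^{i^*}\in E_{i^*,\nu}$. Both possibilities have been excluded. ∎

**Theorem 1.** Let $n\ge3$. Every randomized method for $\mathcal F$ needs at least $c\,\varepsilon^{-(n-1)/r}$ point queries.

*Proof:* Consider a method of cost $q-1$, and add a final query at its output. Take $P$ and $\eta$ from Lemma 6. Independently of $P$, let
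$$\omega(t)=\sum_{k\in Z}\omega_k\,\rho(t/\eta-k),$$
where the $\omega_k$ are independent and uniform on $[0,\mu]$. Choose $\mu\in(0,c_1]$ so small that $[\omega]\le1$ always. Then choose
$$\delta=\min\{(\eta/L)^r,\ \mu/(20qL)\}.$$

Fix a route and run the method on (3). Apply Lemma 6 conditionally on $\omega$. With probability at least $\frac23-\frac1{10}$, the method succeeds and both i) and ii) hold.

Suppose a query has $w=P(z)=\Gamma(y,s)$. Its *piece number* $j$ is the index of the first piece containing $w$. It *touches* the integer $k$ if $|y_1/\eta-k|<1$, so it touches at most two integers. Let $j_k$ be the piece number of the first query to touch $k$, and put
$$X_k=\omega_k+\delta j_k .$$

We describe a simulator which knows $P$, reads records, and is handed $X_k$ when $k$ is first touched.

At each query it reads the records of the at most $2^n$ cells containing $w$. If one of them shows the last visit, it reports $v_\ell$ and stops. Otherwise it learns whether $w$ is in the tube. If so, it learns the corresponding visit and the functions $y$ and $s-j$ near $w$, although it need not know $j$.

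The simulator gives up if $w$ violates i). It also gives up if the query touches some $k$ with $|j-j_k|>1$. It can detect this, and can otherwise compute $j-j_k$, because two distinct visits are consecutive exactly when they share a colored edge. If i) and ii) hold it never gives up, since two queries touching the same integer have $|y_1-y_1'|<2\eta$.

If it has not given up, it knows
$$\omega_k+\delta j=X_k+\delta(j-j_k)$$
for every $k$ touched by the query. This determines $G$ near $w$, as follows.

Case a. $w$ is outside the tube, or $s>n+\frac54$ and $|y|>\frac13+\eta$. Then $G=G_0$ near $w$.

Case b. $s\le n+\frac54$. Then $w$ is in a cell of the lead-in, so $j$ is known, and with it the relevant $\omega_k$. The points $\Phi(w)$ and $\Psi\Phi(w)$ also lie in the known part $s\le n+\frac54$ of the tube.

Case c. $s>n+\frac54$ and $|y|<\frac13$. Formula (2) applies, and near $w$
$$\delta s+\omega(y_1)=\delta(s-j)+\sum_{k\text{ touched}}(\omega_k+\delta j)\,\rho(y_1/\eta-k).$$
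Everything on the right is known.

The simulator thus returns the true Taylor series until it stops. By Lemma 4, it reports $v_\ell$ with probability at least $\frac23-\frac1{10}$.

It remains to dispense with the numbers $X_k$. Fix $P$ and the random choices of the method. Condition on the numbers handed over before $X_k$. They determine $k$ and $j_k$, and they involve only other coefficients of $\omega$. Hence $X_k$ is conditionally uniform on $[\delta j_k,\ \mu+\delta j_k]$. This distribution is within total variation distance $\delta L/\mu$ of the uniform distribution on $[0,\mu]$.

At most $2q$ numbers are handed over. Replacing them by independent uniform numbers on $[0,\mu]$ therefore changes the probability of any outcome by at most $2q\delta L/\mu\le\frac1{10}$.

The simulator can draw these numbers, and $P$, for itself, since their distributions do not depend on the route. It then reads at most $2^nq$ records and finds $v_\ell$ with probability at least $\frac23-\frac15>\frac25$. Lemma 5 gives $q\ge cN^{n-1}$. ∎

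The maps in this proof are very badly conditioned. The tiny scales were needed because the answers are exact. With slightly inexact values, polynomial conditioning suffices.

**Corollary.** Let $n\ge3$ and $p\ge1$. Suppose that a query returns only the value of $f$, with an arbitrary error of norm at most $\varepsilon^p$. Then every randomized method needs $c\,\varepsilon^{-(n-1)/r}$ queries, even on the maps in $\mathcal F$ with condition number at most $\varepsilon^{-2p-4n}$.

*Proof:* Take $P=\mathrm{id}$, $\omega=0$, $\eta=\frac1{15}$ and $\delta=c\,\varepsilon^p(\eta/L)^r$ with $c$ small. By Lemma 2 the condition number is at most $C\varepsilon^{-2p}L^{2r+1}\le C\varepsilon^{-2p-3n}$.

In the tube, answer with $A(\Gamma(y,\sigma_0))$ in place of $G$. The error is at most $C\delta L\le\varepsilon^p$. For $n+1\le s\le\ell$ this answer is a fixed function of $y$, being constant for $|y|\ge\frac13$. For $s\le n+1$, and outside the tube, the answer does not depend on the route. Thus records supply every answer until the last cell is found, and Lemmas 4 and 5 apply. ∎

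## 4. DETERMINISTIC METHODS

Let $\mathcal F_\varepsilon$ consist of the maps in $\mathcal F$ with condition number at most $\varepsilon^{-4n}$. A *prefix query* to a simple route names a vertex. The answer is either that the vertex is off the route, or the whole route up to that vertex.

**Lemma 7.** A method for $\mathcal F_\varepsilon$ using $q$ cube queries yields a procedure which, for every simple route, makes at most $C(q+1)$ prefix queries and queries $v_\ell$ with at least the same probability of success. The procedure is deterministic if the method is.

*Proof:* Use (3) with $P=\mathrm{id}$, $\omega=0$, $\eta=\frac1{15}$ and $\delta=(\eta/L)^r$. The condition number is at most $CL^{2r+1}\le C\varepsilon^{-3n}$, so $f\in\mathcal F_\varepsilon$.

Since $\sigma\le s$, the restriction of $G$ to piece $j$ is determined by $v_0,\dots,v_j$ together with $v_{j+1}$, or with the fact that $j=\ell$. A cube query covers a cube of radius at most one in the variable $z$. It can therefore be answered by prefix queries at all lattice points within distance three of its center. Do the same at the output, and apply Lemma 4. ∎

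The upper bound below is bisection by topological degree, in the manner of [4]. The lower bound adapts the separator adversary of Llewellyn, Tovey and Trick [12].

**Theorem 2.** Let $n\ge2$. There is a deterministic method for $\mathcal F$ using at most $C\varepsilon^{-(n-1)/r}$ values of $f$. Every deterministic method for $\mathcal F_\varepsilon$ needs at least $c\,\varepsilon^{-(n-1)/r}$ queries, even if cube queries are allowed.

*Proof:* Divide $[-2,2]^n$ into a dyadic grid with mesh of order $\varepsilon^{1/r}$. Let $\tilde f$ be the continuous tensor-product Lagrange interpolant of degree $r$, with equally spaced nodes in each grid cube. By Taylor's theorem the mesh can be chosen so that $\|f-\tilde f\|\le\varepsilon/3$. On a face of the grid, $\tilde f$ depends only on the nodes in that face.

To examine a box, evaluate $f$ at its boundary nodes. If $\|\tilde f\|\le2\varepsilon/3$ at some boundary point, output that point. Otherwise the linear homotopy from $f$ to $\tilde f$ has no boundary zero, and we know the degree of $f$ on the box.

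The initial box has nonzero degree. Repeatedly halve a longest side and retain a half of nonzero degree. The final grid cube contains a zero of $f$. After evaluating at all its nodes, we can choose a point in it with $\|\tilde f\|\le\varepsilon/3$. The numbers of boundary nodes decrease geometrically, and their sum is at most $C\varepsilon^{-(n-1)/r}$.

For the lower bound we answer prefix queries adversarially. Maintain a partial route and a component $U$ of the unqueried part of $V$. The set $U$ is disjoint from the partial route and adjacent to its last vertex. Initially the partial route is $v_0,\dots,v_{2n-1}$ and $U=V$.

A query outside $U$ is answered from the partial route. For a query $v\in U$, let $U'$ be a largest component of $U\setminus\{v\}$. If the last vertex is adjacent to $U'$, answer that $v$ is off the route. Otherwise extend the route through $U$ by a shortest path to $v$, and report it. This extension avoids $U'$, and $v$ is adjacent to $U'$. In either case replace $U$ by $U'$. Earlier answers remain valid, because the route grows only inside $U$.

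While $|U|>N^n/2$, one more step into $U$ completes a route whose end has not been queried. A successful procedure must therefore query a set $Q$ whose removal leaves no component of $V$ larger than $N^n/2$.

Join each ordered pair of vertices by the lattice path which corrects the coordinates in order. At least half of these $N^{2n}$ paths meet $Q$, and each vertex lies on at most $nN^{n+1}$ of them. Thus $|Q|\ge N^{n-1}/(2n)$, and Lemma 7 completes the proof. ∎

## 5. MONOTONICITY AND SAMPLING

A cube query shows exactly where $H$ meets a cube, and so makes progress measurable. The resulting problem behaves like local search. The next lemma follows the lower bounds for that problem in [3], [13] and [14]. It uses Zhang's folded clock [14] and an unpredictable walk of the type constructed in [2] and [7]. We include the proof because our queries reveal entire prefixes.

**Lemma 8.** Let $n\ge2$. A randomized procedure which queries $v_\ell$ with probability at least $2/3$ for every simple route needs at least $cN^{n/2}/\log^2N$ prefix queries.

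*Proof:* Put $W=\lfloor cN^{n/(2n-2)}\rfloor$ with $c$ small. Pack the base of $V$ with a regular array of blocks of side $W+1$. Order the blocks along a Hamiltonian path starting at the corner $v_{2n}$. Traverse the columns above them alternately upwards and downwards, omitting the top and bottom $W+1$ layers.

Join consecutive columns by nested turns in the omitted layers. A vertex in the $i$th row from the common wall continues for $i$ steps, crosses to its mirror position, and returns. This gives disjoint *tracks*, indexed by $u\in\{0,\dots,W\}^{n-1}$, which cross a common sequence of layers. The number of layers is at least
$$\tfrac12N\bigl(N/(4W)\bigr)^{n-1}\ge W^{n-1}.$$
Extend track $0$ back to $v_{2n}$. Keep the first $K=2^m$ layers, where $K\le W^{n-1}<2K$.

Give each dyadic interval $I\subset(0,K]$ of length at least one an independent slope $S_I$, uniform on $[0,1/(m+1)]^{n-1}$. Put
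$$Y_t=\sum_I|I\cap(0,t]|\,S_I .$$
Obtain $u_t$ by rounding each coordinate of $Y_t$ down and taking its distance to the nearest multiple of $2W$. Then $u_0=0$ and $\|u_t-u_{t-1}\|\le1$.

In layer $t$ the route moves from track $u_{t-1}$ to track $u_t$, correcting coordinates in order. It then follows track $u_t$ to the next layer, or ends if $t=K$. This route is simple.

A vertex has *type* $(u,t)$ if it is on track $u$, either in layer $t$ or between layers $t$ and $t+1$. The answer there is determined by $u_0,\dots,u_t$. The vertex can be on the route only if $\|u_t-u\|\le1$, and we call this event a *hit*. Vertices without a type have fixed answers.

Suppose the slopes of all intervals meeting $(0,\tau]$ are known, and let $t=\tau+k\le K$ with $k\ge1$. The interval $(\tau,t]$ contains a dyadic interval of length at least $k/4$. Condition on all slopes except the slope of that interval. The coordinates of $Y_t$ are then independent and uniform on intervals of length at least $k/(4m+4)$. A hit confines each coordinate to at most six unit intervals per period $2W$. Since $k\le W^{n-1}$, its probability is at most
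$$\min\Bigl\{1,\ \frac3W+\frac{24(m+1)}k\Bigr\}^{n-1}\le\frac\beta k,\qquad \beta=C\log K. \tag{4}$$

Now fix a deterministic procedure making $Q$ queries, and give it extra information. Maintain a frontier $\tau$, initially zero, and reveal the slopes of all intervals meeting $(0,\tau]$. At a query of type $(u,t)$ with $t>\tau$, announce whether it is a hit. If it is, move the frontier to $t$. Call an earlier miss *pending* if its time $t_i$ exceeds $\tau$. Before each query, advance the frontier by unit steps until
$$\sum_{i\text{ pending}}\frac{\beta}{t_i-\tau}\le\frac12 .$$

Beyond the revealed slopes, the procedure knows only that the pending queries missed. By (4), this event has conditional probability at least $\frac12$. The next query therefore hits with probability at most $2\beta/(t-\tau)$, and it moves the frontier by at most $2\beta$ in expectation.

Each unit step occurs at a different $\tau$ for which $\sum_{t_i>\tau}\beta/(t_i-\tau)>\frac12$, the sum now being over all queries. Summing over $\tau$ shows that there are at most $2Q\beta(1+\ln K)$ unit steps. The expected final frontier is thus at most $CQ\log^2K$. By averaging, the same holds for randomized procedures.

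A query at $v_\ell$ forces $\tau=K$. Hence $\frac23K\le CQ\log^2K$, and $K$ has order $N^{n/2}$. ∎

**Theorem 3.** Let $n\ge2$. There is a randomized method for $\mathcal F$ using at most $C\varepsilon^{-n/(2r)}$ cube queries. Every randomized method for $\mathcal F_\varepsilon$ needs at least
$$c\,\varepsilon^{-n/(2r)}/\log^2(1/\varepsilon)$$
cube queries, and hence at least as many point queries.

*Proof:* The lower bound follows from Lemmas 7 and 8.

For the upper bound we apply Aldous's method to the homotopy parameter. Divide $[-1,1]^n$ into a grid of $M\le C\varepsilon^{-n/r}$ closed cubes of side at most $\varepsilon^{1/r}$. Once $f(0)$ is known, one query determines
$$\lambda(S)=\min\{\lambda\in[0,1]\mid \lambda f(0)\in f(S)\}$$
for a grid cube $S$, where $\min\emptyset=\infty$.

Suppose $0<\lambda(S)<\infty$. For $\lambda$ slightly less than $\lambda(S)$, the point $f^{-1}(\lambda f(0))$ lies in a grid cube touching $S$. That cube has a smaller value.

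Query a cube containing the origin and $\lceil\sqrt M\rceil$ independent random cubes. From the best of these, move repeatedly to a touching cube of smaller value. The expected number of cubes better than every sample is at most
$$\sum_{i=1}^M(1-i/M)^{\lceil\sqrt M\rceil}\le\sqrt M .$$
With probability at least $2/3$, a cube of value zero is therefore reached within $3\sqrt M$ moves. Each move costs at most $3^n$ queries, and the last cube displays the zero of $f$. ∎

## Conclusion

A pivot of the method of [6] requires one new value of $f$, and a restart requires a Jacobian and $n+1$ values. By Theorems 1 and 2, no change of labels, triangulation or restart rule can improve on the worst-case order of bisection for $\mathcal F$. This holds for deterministic methods when $n\ge2$ and for randomized methods when $n\ge3$, although every homotopy path of these maps is monotone.

Two gaps remain for randomized methods with exact point queries. For $n=2$ our bounds differ by a factor $\log^2(1/\varepsilon)$. For $n\ge3$ and the polynomially conditioned class $\mathcal F_\varepsilon$, we have shown only that the exponent of $1/\varepsilon$ lies between $n/(2r)$ and $(n-1)/r$.

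## Appendix: The Tube and the Routes

*Proof of Lemma 1:* In the interior of every facet of the cells choose $3n$ distinct points, called ports, one for each color. Make the choice periodic, with color 1 at the center. For each signed coordinate direction fix a positively oriented orthonormal normal frame.

For each possible record, draw one smooth embedded arc per visit, from its entrance port to its exit port, with parameter interval $[-\frac12,\frac12]$. Near a port the arc is straight, normal to the facet, and of unit speed. Except at ports it lies in the interior of the cell. The arc of the last visit ends in the interior. At $v_0$ use the straight segment across the cell through its center.

The ports used in a record are distinct. For $n\ge3$ the arcs can therefore be made disjoint by general position. For $n=2$ there is only one arc. Since $SO(n-1)$ is connected, each arc has a smooth normal frame which agrees with the prescribed frames near its ports.

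There are finitely many records. Hence one small radius thickens all the framed arcs of every record into disjoint embedded cylinders. These fit together smoothly at the ports and define $\Gamma$. ∎

We use the following result, which is Theorem 2.6 of [5].

> Fix $d$. Consider strings $a_1\cdots a_m$ over $\{1,\dots,4M+4\}$ such that $d$ divides $m$, the symbol $a_k$ is odd exactly when $d$ divides $k$, and no word of length $d$ occurs twice as a consecutive substring. The first $d$ symbols are given. A query names a word of length $d$ and returns its preceding and following symbols, or "no" for each that does not exist. For large $M$, every randomized algorithm which finds the last $d$ symbols has worst-case expected cost at least $\frac12\bigl(M/(2\cdot24^d)\bigr)^d$.

*Proof of Lemma 5:* Let $d=n-1$, and take $M$ largest with $4M+4<N$. By a translation, identify $V$ with $\{0,\dots,N-1\}^d\times\{0,\dots,N-1\}$.

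Arrange the window $a_k\cdots a_{k+d-1}$ as a vector $x^k$, placing each symbol in the coordinate congruent to its position modulo $d$. Call $(x^k,i)$, where $i\equiv k \pmod d$, a *state*. A state determines its window, so the states are distinct. One string query decides whether a given pair is a state and finds its neighboring states. Here the parity condition identifies the position of a window modulo $d$.

The vector $x^{k+1}$ is obtained from $x^k$ by replacing coordinate $i$ with $b=a_{k+d}$. Join them by the three straight legs
$$(x^k,0)\to(x^k,b)\to(x^{k+1},b)\to(x^{k+1},0).$$
Color the legs $(\text{up},i)$, $(\text{across},i)$ and $(\text{down},i)$. Precede the resulting walk by the lead-in and a fixed shortest path to the known point $(x^1,0)$, both in a separate color 1. At most $3n$ colors are used.

A colored edge of an upward leg determines the state being left. A colored edge of a downward leg determines the state being entered. So does an edge of an across leg, because its height is the $i$th coordinate of $x^{k+1}$. No colored edge is therefore repeated, and the walk is a route.

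The record at $(x,b)$ is found by examining, for each $i$, the pairs $(x,i)$ and $(x',i+1)$, where $x'$ is $x$ with coordinate $i$ replaced by $b$. This takes at most $2d$ string queries. The end of the route gives the last $d$ symbols.

Suppose a procedure reads $Q$ records and succeeds with probability at least $2/5$. Its answer can be checked by reading one more record. Repeating it until it succeeds solves the string problem with at most $5d(Q+1)$ expected queries. Hence $Q\ge cN^{n-1}$. ∎
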